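# A Half-Line Proof of Identifiability in the Presence of Friction

Claude

*Autonomous unpublished manuscript*

**Contents.** 1. Background · 2. Friction Model and Problems · 3. Preliminaries · 4. Mean Estimation · 5. Linear Regression · 6. Open Problems · References

## 1. Background

Rosett [13] used the word *friction* for an observed quantity that fails to react to small changes in an underlying one. Zhu [16] studies a general form of this effect, in which a real Gaussian sample of known variance is seen only through a known function $\phi$. The main theorem of that paper, [16, Theorem 8], says that the mean is identifiable whenever $\phi$ is not constant and its level sets are convex.

The proof in [16] goes through the likelihood. It obtains concavity from the Brascamp–Lieb inequality, obtains strictness by differentiating a truncated variance, and then locates the maximizer. Concavity of likelihoods for grouped data goes back at least to Burridge [2] and Pratt [11], and Fotakis, Kalavasis, Kontonis and Tzamos [5] use it for convex partitions of $\mathbb R^d$. The closest later work is that of Kalavasis, Mehrotra, Zampetakis, Zhou and Zhu [8]. Their Theorem 3.1 characterizes the identifiable convex partitions of $\mathbb R^d$, using optimal transport and variance-reduction inequalities, and its case $d=1$ gives Zhu's theorem.

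On the line, none of these tools is needed. Every such $\phi$ reveals whether the sample lies in a certain half-line, and the probability of a half-line determines the mean. The second fact is classical probit inversion, familiar from one-bit estimation [12]. Our contribution is the reduction to it. The reduction is elementary enough that it may be folklore, but we know of no written source for it.

**Summary of Results.** We prove Zhu's main theorem under its original hypotheses, with a formula for the mean (Theorem 5). The whole proof consists of Lemma 4 and one displayed equation, and it uses no likelihood, derivative or integral inequality. It is one-dimensional and does not recover the result of [8] for $d>1$.

We also give short proofs of the other results announced in [16]. Theorem 5 depends on none of them.

- For $m$ Gaussians with a common variance, we obtain an unidentifiable instance with at most $m$ discontinuities, without the Borsuk–Ulam theorem (Theorem 6).
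- For convex level sets, we prove concavity of the likelihood without the Brascamp–Lieb inequality (Proposition 8).
- For convex level sets and a bounded mean, we derive the stochastic gradient guarantee of [16] with its stated constants (Theorem 10). It assumes unbiased gradients of bounded second moment and selects the best run by population likelihood.
- We extend identifiability and concavity to regression with one parameter, where identifiability also requires a nonzero covariate (Proposition 11).

The techniques behind these further results are known, and we credit them where they appear.

## 2. Friction Model and Problems

A *friction function* is a known map $\phi:\mathbb R\to\mathbb R$.

**2.1. Problem Setting 1 – Mean Estimation.** We observe independent copies of $y=\phi(z)$, where $z\sim\mathcal N(\mu^*,\sigma^2)$ and $\sigma>0$ is known. The unknown is $\mu^*\in\mathbb R$.

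**2.2. Problem Setting 2 – Linear Regression.** For known $x_1,\dots,x_n\in\mathbb R$, we observe $y_i=\phi(\omega^*x_i+\zeta_i)$, where the $\zeta_i$ are independent standard Gaussians. The unknown is $\omega^*\in\mathbb R$.

## 3. Preliminaries

We write $\Phi$ for the standard normal distribution function. Logarithms are natural.

**Definition 1.** The *level set* of $\phi$ through $x$ is $S(x)=\{x':\phi(x')=\phi(x)\}$. The family $\mathcal F$ consists of the functions whose level sets are all convex, that is, intervals or single points.

A member of $\mathcal F$ need not be monotone or continuous, and it may have uncountably many level sets.

**Definition 2.** A parameter is *identifiable* if distinct values of it give distinct laws of the observations. The law of $\phi(z)$ assigns a probability to every set $B$ for which $\phi^{-1}(B)$ is Borel.

This convention makes sense for an arbitrary function $\phi$. Remark 2 treats the other usual convention.

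**Definition 3.** For an interval $S$ of positive length, $\mathcal N_S(\mu)$ is $\mathcal N(\mu,\sigma^2)$ conditioned on $S$, and $\ell(\mu;S)$ is the logarithm of the $\mathcal N(\mu,\sigma^2)$-probability of $S$. For $S=\{x\}$, they are the point mass at $x$ and the logarithm of the density at $x$.

Definition 3 is not needed until Section 4.3.

## 4. Mean Estimation

### 4.1. Identifiability

**Lemma 4.** *If $\phi\in\mathcal F$ is not constant, then some half-line $H=(-\infty,\tau)$ or $H=(-\infty,\tau]$, with $\tau\in\mathbb R$, is a union of level sets.*

*Proof:* Take $a<b$ with $\phi(a)\ne\phi(b)$, and put
$$H=(-\infty,a]\cup S(a).$$
The interval $S(a)$ contains $a$ but not $b$, so $H$ is a half-line with the finite endpoint $\tau=\sup S(a)$. Any other level set is an interval disjoint from $S(a)$. It therefore lies either to the left of $a$, and so inside $H$, or to the right of $a$, and so outside $H$. □

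**Theorem 5** (Main theorem; [16, Theorem 8])**.** *For every non-constant $\phi\in\mathcal F$, the mean $\mu^*$ is identifiable. With $H$ and $\tau$ as in Lemma 4,*
$$\mu^*=\tau-\sigma\,\Phi^{-1}\big(\Pr[y\in\phi(H)]\big).$$

*Proof:* Since $H$ is a union of level sets, $y\in\phi(H)$ exactly when $z\in H$. Hence
$$\Pr[y\in\phi(H)]=\Pr[z\in H]=\Phi\Big(\frac{\tau-\mu^*}{\sigma}\Big), \tag{4.1}$$
and $\Phi$ is strictly increasing. □

**Example 1** (Dead zone)**.** Let $\phi(x)=0$ for $|x|\le1$ and $\phi(x)=x-\operatorname{sgn}(x)$ otherwise. Taking $a=0$ gives $H=(-\infty,1]$, so $\mu^*=1-\sigma\Phi^{-1}(\Pr[y\le0])$.

**Remark 1.** Replacing the probability in Theorem 5 by the observed frequency gives an estimator in closed form. By the strong law of large numbers, almost surely it is eventually defined and converges to $\mu^*$.

**Remark 2.** Suppose that $\phi$ is measurable and that one admits only Borel sets $B$ in Definition 2. By Lusin's theorem, there are compact sets $K_1,K_2,\ldots\subseteq H$ that cover almost all of $H$ and on each of which $\phi$ is continuous. Then $B=\bigcup_j\phi(K_j)$ is Borel and $\bigcup_jK_j\subseteq\phi^{-1}(B)\subseteq H$. So (4.1) holds with $B$ in place of $\phi(H)$.

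### 4.2. Non-Identifiability

Outside $\mathcal F$, any finite list of means can be made indistinguishable. In [16] this is deduced from consensus halving [1], which rests on the Borsuk–Ulam theorem. Because the Gaussians of the model share a variance, it is enough to minimize a norm. The device is the classical orthogonality of the sign of a best $L^1$ residual; see [6, 10].

**Theorem 6** ([16, Theorem 9])**.** *Given $\mathcal N(\mu_1,\sigma^2),\dots,\mathcal N(\mu_m,\sigma^2)$, there is a function $\phi:\mathbb R\to\{0,1\}$ with at most $m$ discontinuities such that $\Pr[\phi(z)=1]=1/2$ under each of them.*

*Proof:* Discard repeated means, choose a new mean $\mu_0$, and let $g_i$ be the density of $\mathcal N(\mu_i,\sigma^2)$. Among the functions
$$r=g_0-c_1g_1-\dots-c_mg_m,$$
choose one that minimizes $\int|r|$. A minimizer exists because the span of $g_1,\dots,g_m$ is finite-dimensional.

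The function $e^{x^2/2\sigma^2}r(x)$ is a nontrivial combination of the $m+1$ exponentials $e^{\mu_ix/\sigma^2}$, so it has at most $m$ real zeros. Indeed, dividing by one exponential and differentiating removes a term, so the bound follows by Rolle's theorem and induction.

In particular, $r\ne0$ almost everywhere. For $1\le i\le m$, minimality and dominated convergence now give
$$0=\frac{d}{ds}\Big|_{s=0}\int|r+sg_i|=\int\operatorname{sgn}(r)\,g_i .$$
Thus $\phi=\mathbb 1_{\{r>0\}}$ equals $1$ with probability $1/2$ under every $g_i$ with $i\ge1$. It can be discontinuous only at the zeros of $r$. □

### 4.3. Algorithm

The algorithm of [16] maximizes the likelihood, so here concavity is needed. One integration by parts gives both concavity and strictness. The resulting identity is a rearrangement of the textbook formula for a truncated normal variance [7, Chapter 13].

**Lemma 7.** *For every nonempty convex $S\subsetneq\mathbb R$, the variance of $\mathcal N_S(\mu)$ is less than $\sigma^2$.*

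*Proof:* For a single point the variance is $0$. Otherwise, let $a<b$ be the endpoints of $S$, and let $p$ and $\nu$ be the density and mean of $\mathcal N_S(\mu)$. On $S$ we have $(x-\mu)p(x)=-\sigma^2p'(x)$, so the variance is
$$\int_a^b(x-\nu)(x-\mu)p(x)\,dx=\sigma^2\big[1-(b-\nu)p(b)-(\nu-a)p(a)\big].$$
Each subtracted term is zero at an infinite endpoint and positive at a finite one. At least one endpoint is finite. □

For $z\sim\mathcal N(\mu^*,\sigma^2)$, define the *likelihood gap*
$$\Delta(\mu)=\mathbb E\big[\ell(\mu^*;S(z))-\ell(\mu;S(z))\big].$$
In the notation of [16], this is $\mathcal L_\phi(\mu^*;\mu^*)-\mathcal L_\phi(\mu;\mu^*)$ whenever those terms are finite. The integrand is measurable because only countably many level sets have positive length.

**Proposition 8.** *For $\phi\in\mathcal F$, the gap $\Delta$ is finite, twice differentiable and convex, with minimum $\Delta(\mu^*)=0$. If $\phi$ is not constant, then $\Delta''>0$ everywhere.*

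*Proof:* A constant $\phi$ gives $\Delta=0$, so assume that $\phi$ is not constant. For a level set $S$ and $w\sim\mathcal N_S(\mu)$, differentiation in $\mu$ and Lemma 7 give
$$\ell'(\mu;S)=\frac{\mathbb Ew-\mu}{\sigma^2},\qquad \ell''(\mu;S)=\frac{\operatorname{Var}w-\sigma^2}{\sigma^4}\in[-\sigma^{-2},0). \tag{4.2}$$
At the true mean, $\ell'(\mu^*;S(z))=\mathbb E[z-\mu^*\mid S(z)]/\sigma^2$. This has mean zero and second moment at most $\sigma^{-2}$. Since $\ell''$ is bounded, $\Delta$ is finite and may be differentiated twice under the expectation. Hence $\Delta'(\mu^*)=0$ and $\Delta''>0$. □

For the rest of this section, let $\phi\in\mathcal F$ and assume the following.

**Assumption 1.** The mean $\mu^*$ lies in a known interval $K=[-k,k]$, with $k>0$.

**Assumption 2.** At any $\mu\in K$ we can draw a fresh stochastic gradient $\xi$ with $\mathbb E\xi=\Delta'(\mu)$ and $\mathbb E\xi^2\le G^2$. In particular, $|\Delta'|\le G$ on $K$.

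**Remark 3.** One observation supplies such a gradient. Given its level set $S$, draw $w\sim\mathcal N_S(\mu)$ and put $\xi=(\mu-w)/\sigma^2$. By (4.2), given $S$ this has mean $-\ell'(\mu;S)$ and variance at most $\sigma^{-2}$. Also $|\ell'(\mu;S)|\le|\ell'(\mu^*;S)|+2k\sigma^{-2}$. So we may take $G^2=\sigma^{-2}+(\sigma^{-1}+2k\sigma^{-2})^2$.

Let $\Pi$ be the projection onto $K$, and fix $c>0$. A *run* of projected stochastic gradient descent starts at any $\mu^{(0)}\in K$ and computes
$$\mu^{(t)}=\Pi\big(\mu^{(t-1)}-\eta_t\xi_t\big),\qquad \eta_t=c/\sqrt t,\qquad t=1,\dots,T,$$
where $\xi_t$ is drawn at $\mu^{(t-1)}$. Its output is $\mu^{(T)}$.

The analysis in [16] quotes a bound of Shamir and Zhang [14]. That bound holds in expectation and involves the diameter $2k$, so it does not directly give the constants stated in [16, Theorem 16]. We use instead the Moreau envelope
$$M_s(x)=\min_{u\in K}\Big\{\Delta(u)+\frac{(x-u)^2}{4s}\Big\},\qquad s>0.$$
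Propagating this potential one step at a time is the method of Condat and Richtárik [3], who credit an earlier observation of Grimmer and Shen. The moving reference point is due to Zamani and Glineur [15].

**Lemma 9.** *Let $x\in K$ and $s,\eta>0$, and let $\xi$ be drawn at $x$. Then $x'=\Pi(x-\eta\xi)$ satisfies*
$$\mathbb E\,M_s(x')\le M_{s+\eta}(x)+\frac{\eta^2G^2}{4s}.$$

*Proof:* Fix $u\in K$. Put $\theta=2s/(2s+\eta)$, $v=(1-\theta)x+\theta u$ and $d=\Delta(x)-\Delta(u)$. Convexity gives $\Delta(v)\le\Delta(u)+(1-\theta)d$ and $\Delta'(x)(x-u)\ge d$. Projection does not increase the distance to $v$, so
$$\mathbb E(x'-v)^2\le\theta^2(x-u)^2-2\eta\theta d+\eta^2G^2.$$
Insert these bounds into $M_s(x')\le\Delta(v)+(x'-v)^2/(4s)$. The terms in $d$ cancel, because $1-\theta=\eta\theta/(2s)$. Finally, use $\theta^2/s\le1/(s+\eta)$ and minimize over $u$. □

**Theorem 10** ([16, Theorem 16])**.** *Let $\phi\in\mathcal F$, $T>1$ and $0<\delta<1$, and suppose that Assumptions 1 and 2 hold. Make $\lceil\log(1/\delta)\rceil$ independent runs, and let $\hat\mu$ be the output of largest population likelihood, that is, of smallest $\Delta$. With probability at least $1-\delta$,*
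$$\Delta(\hat\mu)\le\varepsilon:=\Big(\frac{k^2}{c}+cG^2\Big)\frac{2+\log T}{\sqrt T}.$$

*Proof:* If $T\le25$, then $2+\log T\ge\sqrt T$, so $\Delta\le2kG\le\varepsilon$ on all of $K$. Assume therefore that $T\ge25$.

For $x\in K$, the bound $|\Delta'|\le G$ and the choice $u=\mu^*$ give, respectively,
$$\Delta(x)-G^2s\le M_s(x)\le k^2/s.$$
Put $n=\lfloor3T/5\rfloor$ and $s_j=(j+\frac12)\eta_T$. For $j=0,\dots,n-1$, apply Lemma 9 to step $T-j$ with $s=s_j$. Since $s_j+\eta_{T-j}\ge s_{j+1}$ and $M_s$ is nonincreasing in $s$, these inequalities chain to
$$\mathbb E\,\Delta(\mu^{(T)})\le G^2s_0+\frac{k^2}{s_n}+\sum_{j<n}\frac{\eta_{T-j}^2G^2}{4s_j}=\frac1{\sqrt T}\Big(A\,\frac{k^2}{c}+B\,cG^2\Big).$$
Here $A=T/(n+\frac12)\le1.73$ and
$$B=\frac12+\frac14\sum_{j<n}\frac{T}{(j+\frac12)(T-j)}\le\frac12+\frac14\sum_{j<n}\Big(\frac1{j+\frac12}+\frac1{T-j}\Big)\le1+\frac14\log\frac{3T}{2}.$$
The last step bounds the two sums by $2+\log n$ and $\log\frac{T}{T-n}$, and uses $n/(T-n)\le3/2$.

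At $T=25$, both upper bounds are below $1.91<(2+\log T)/e$. They remain below $(2+\log T)/e$ for larger $T$, because $1/4<1/e$. Hence $\mathbb E\,\Delta(\mu^{(T)})\le\varepsilon/e$. By Markov's inequality, a run fails with probability at most $1/e$. All runs therefore fail with probability at most $\delta$, which is the repetition argument that [16] takes from [4]. □

**Remark 4.** The proof does not use the assumptions in [16] that $\phi$ preserves information and takes boundedly many values. The rule for selecting the best run depends on $\mu^*$. To avoid this, return the median of $\lceil29\log(1/\delta)\rceil$ outputs. The set $\{\Delta\le\varepsilon\}$ is an interval, and by Hoeffding's inequality it contains more than half of the outputs with probability at least $1-\delta$.

## 5. Linear Regression

Set $\sigma=1$, and let $S_i=\phi^{-1}(y_i)$.

**Proposition 11.** *For $\phi\in\mathcal F$, the log-likelihood $\sum_i\ell(\omega x_i;S_i)$ is concave in $\omega$, as in [16, Proposition 17]. If $\phi$ is not constant and some $x_i\ne0$, then it is strictly concave and $\omega^*$ is identifiable.*

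*Proof:* For constant $\phi$, the log-likelihood is zero. Otherwise its second derivative is $\sum_ix_i^2\,\ell''(\omega x_i;S_i)$. By (4.2), this is nonpositive, and it is negative if some $x_i\neq0$. For such an $i$, equation (4.1) reads $\Pr[y_i\in\phi(H)]=\Phi(\tau-\omega^*x_i)$, which determines $\omega^*$. □

## 6. Open Problems

- Lemma 4 relies on the order of the real line, and a convex partition of $\mathbb R^d$ need not have any half-space that is a union of cells. Is there a comparably short proof of the characterization in [8]?
- The count of zeros in Theorem 6 uses the common variance of the model. Consensus halving [1] also gives $m$ cuts when the variances differ. Can that case be proved without topology?
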